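\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\Large\textbf{Nonparametric Inference on the Tail of Inefficiency\\ in Stochastic Frontier Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that one cross section reveals the tail of inefficiency in the stochastic frontier model, even when the noise has an unknown distribution with much heavier tails. We assume only that the noise is symmetric and independent of the nonnegative inefficiency. Neither the frontier nor the inefficiency distribution is then identified, but we prove that the inefficiency tail always is, whether it is half-normal, exponential, Pareto or irregular. An explicit filter of the phase of the empirical characteristic function gives a consistent test of thin-tailed inefficiency and an estimator of its tail index. We derive the minimax rate for this index. The rate is polynomial in the sample size for every symmetric noise, and a data-driven estimator attains it up to a factor $\log\log n$.
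\end{abstract}

\section{Introduction}

Stochastic frontier analysis (SFA) tries to separate inefficiency from bad luck. In the model of Aigner et al.\ (1977) the regression error is $W-U$, where $U\ge0$ is inefficiency and $W$ is symmetric noise. The separation matters most for the worst performing firms, and for them it depends on the tails of the two components.

Horrace and Wang (2020) brought extreme value (EV) theory to this question. Let $\xi_U$ and $\xi_W$ be the tail indices of the components. The right tail of $W-U$ has index $\xi_W$ and the left tail has index $\max\{\xi_U,\xi_W\}$, so extreme order statistics can test $\xi_W=0$ and $\xi_U\le\xi_W$. Their test that inefficiency is thin-tailed, however, requires thin-tailed noise. When $\xi_U\le\xi_W$, the limiting law of the self-normalized extremes does not involve $U$ at all. The gap is relevant in practice, since they find heavy-tailed noise in US banking data. Moment methods meet the same difficulty: Ben-Moshe and Genesove (2026) report cross-sectional fits of similar quality that assign the heavy tail to different components.

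The hidden tail changes how outliers should be read. Suppose the noise is Student-t with $q$ degrees of freedom. If $U$ is half-normal, as in Wheat et al.\ (2019), the expected inefficiency of ever worse performers returns to the population mean. If $\PP(U>x)\sim x^{-p}$ with $q<p<q+1$, it diverges.\footnote{In the first case $\E[U\mid U-W>x]\to\E U$ by dominated convergence on $\{U\le x/2\}$, the complement being negligible. In the second, $\E[U\mid U-W>x]\ge x\PP(U>x)/\{2\PP(U-W>x)\}$, which has order $x^{1+q-p}$.} Both cases have $\xi_U<\xi_W$.

This paper shows that symmetric noise cannot hide the tail of $U$. The argument replaces order statistics by low frequencies. Near the origin, symmetric noise leaves the phase of the characteristic function unchanged. Because $U$ has only one tail, that tail leaves a singularity in the phase which nothing can cancel. The frontier and the body of the distribution add much larger terms, but these are odd powers of the frequency, and a single linear filter removes them all.

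We obtain three results. First, any two decompositions of the same data have the same inefficiency tail, up to an arbitrarily small change of scale (Theorem \ref{thm:id}). This needs no moment, smoothness, shape or domain of attraction condition. Second, the filter yields a test of thin-tailed inefficiency that is consistent against every $\xi_U>0$, and confidence intervals for $\xi_U$ (Propositions \ref{prop:inv} and \ref{prop:test}). Third, with $p=1/\xi_U$, $q=1/\xi_W$ and second-order exponent $\rho$, the minimax rate for $\xi_U$ is
\[
n^{-\rho/(2\rho+2p-\min\{p,q\})}
\]
(Theorem \ref{thm:rate}). This rate is attained without knowing the noise distribution, and it cannot be improved even if the noise is known to be Student-t.

Several ingredients have precedents. The invariance of the phase to symmetric noise is the basis of Delaigle and Hall (2016) and, in the form of odd cumulants, of Florens et al.\ (2020). Both restrict the latent distribution so that all of it is identified, whereas we leave it unrestricted. The link between tails and the characteristic function at the origin goes back to Pitman (1968), and Welsh (1986) and Jia et al.\ (2018) use it to estimate the index of a directly observed variable. Hall and Welsh (1984) found the minimax rate without noise. With noisy data, Morozov (2023) gives sharp conditions under which the observed extremes inherit the latent tail. Our concern is the case in which they do not.\footnote{See also Yue et al.\ (2026) for likelihood-based EV inference under measurement error, and Qi (2026) for a bounded tail observed through a non-additive kernel.} We know of no earlier identification result, test or rate for a tail dominated by unknown symmetric noise, with one measurement per unit.

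Section 2 treats identification. Section 3 presents the test, the estimators and their optimality, and Section 4 concludes.

\section{Identification of Tail Behavior}

We observe $Z_i=\delta+W_i-U_i$ for $i=1,\dots,n$, where the frontier $\delta$ is an unknown constant.

\paragraph{Assumption 1}
\begin{description}
\item (i) The pairs $(U_i,W_i)$ are i.i.d., and $U_i$ is independent of $W_i$.
\item (ii) $U_i\ge0$.
\item (iii) $W_i$ and $-W_i$ have the same distribution.
\end{description}

These conditions are a subset of Assumptions 1 and 3 in Horrace and Wang (2020). They identify neither $\delta$ nor the law of $U$. If $W$ has an independent symmetric summand $S$ with $|S|\le1$, we may remove it from $W$ and replace $(\delta,U)$ by $(\delta+1,U+1-S)$. The first result says that no such rearrangement affects the tail.

\begin{theorem}\label{thm:id}
Suppose $(\delta,W,U)$ and $(\delta',W',U')$ satisfy Assumption 1 and give the same distribution of $Z$. Then, for every $\eta>0$ and all sufficiently large $x$,
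\[
\frac{1}{1+\eta}\,\PP\big(U>(1+\eta)x\big)\le\PP(U'>x)\le(1+\eta)\,\PP\Big(U>\frac{x}{1+\eta}\Big).
\]
\end{theorem}

Appendix A contains all proofs. By the theorem, the law of $Z$ determines whether $U$ is bounded, which of its moments are finite, and whether it has an exponential moment. If $U$ is half-normal with scale $\sigma$, then $\log\PP(U'>x)\sim-x^2/(2\sigma^2)$. If it is exponential with mean $\sigma$, then $\log\PP(U'>x)\sim-x/\sigma$. So the population distinguishes these two standard specifications and their scales under any symmetric noise, although both have $\xi_U=0$.

Recall that $\xi_U>0$ means that $\PP(U>x)$ is regularly varying with index $-p=-1/\xi_U$. In this case the theorem gives $\PP(U'>x)/\PP(U>x)\to1$, so the level of the tail is identified along with its index. Neither (ii) nor (iii) can be dropped. Without (iii) all of $U$ can be moved into the noise, and without (ii) all of $W$ can be moved into $U$.

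\section{Tests and Estimators of Tail Behavior}

Section \ref{sec:nocov} constructs the filter and the test when $Z$ is observed. Section \ref{sec:rate} derives the optimal rate, and Section \ref{sec:cov} adds covariates.

\subsection{The case with no covariates}\label{sec:nocov}

Define the weights
\[
c_l=\frac{(-2)^l}{(4-1)(4^2-1)\cdots(4^l-1)},\qquad (c_0,c_1,c_2,c_3,\dots)=\Big(1,-\frac23,\frac4{45},-\frac8{2835},\dots\Big).
\]
They satisfy $|c_l|\le2^{1-l^2}$ and
\begin{equation}\label{eq:G}
G(z):=\sum_{l\ge0}c_lz^l=\prod_{k=1,3,5,\dots}(1-2^{-k}z),
\end{equation}
because both sides are entire solutions of $G(4z)=(1-2z)G(z)$ with $G(0)=1$. Hence $\sum_lc_l(2^lt)^k=0$ for every odd $k\ge1$.\footnote{This is Richardson extrapolation of infinite order, and (\ref{eq:G}) is an identity of Euler. Seeley (1964) uses similar dyadic weights to extend smooth functions.}

Let $\phi(t)=\E e^{-\ii tZ}$ and $\hat\phi(t)=n^{-1}\sum_ie^{-\ii tZ_i}$. Write $\Arg$ for the principal argument, with $\Arg0=0$. The \emph{filtered phase} and its estimator are
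\[
T(t)=\sum_{l\ge0}c_l\Arg\phi(2^lt),\qquad \hat T(t)=\sum_{l\ge0}c_l\Arg\hat\phi(2^lt),\qquad t>0.
\]
We also use
\[
g(y)=\sum_{l\ge0}c_l\sin(2^ly),\qquad
\kappa(p)=\frac{\pi\,G(2^p)}{2\,\Gamma(p)\cos(\pi p/2)},\qquad
\hat p(t)=\log_2\frac{\hat T(2t)}{\hat T(t)}.
\]
On $(0,\infty)$, both $G(2^p)$ and $\cos(\pi p/2)$ have simple zeros at the odd integers and no others. So $\kappa$ extends to a continuous and strictly positive function, and no tail index escapes the filter.

\begin{proposition}\label{prop:inv}
Suppose Assumption 1 holds and $\xi_U=1/p>0$. Then
\begin{equation}\label{eq:inv}
T(t)\sim\kappa(p)\,\PP(U>1/t)\qquad\text{as }t\downarrow0.
\end{equation}
If $t_n\to0$ and $\sqrt n\,\PP(U>1/t_n)\to\infty$, then, in probability,
\[
\hat p(t_n)\to p\qquad\text{and}\qquad\frac{\hat T(t_n)/\kappa(\hat p(t_n))}{\PP(U>1/t_n)}\to1.
\]
\end{proposition}

The right side of (\ref{eq:inv}) involves neither $W$ nor $\delta$. This leads to a test of
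\[
H_0:\ \E e^{cU}<\infty\text{ for some }c>0\qquad\text{against}\qquad H_1:\ \xi_U>0.
\]
The null contains the half-normal, truncated normal, exponential and gamma families and all bounded distributions. Intermediate tails, such as the lognormal, belong to neither hypothesis. The test statistic is
\[
S_n=\frac{n\,\hat T(t_n)}{\{\sum_{i}g(t_nZ_i)^2\}^{1/2}}.
\]
Its null distribution is derived under the following condition, which describes the case left open by tests based on order statistics.

\paragraph{Assumption 2} $\PP(|W|>x)$ is regularly varying with index $-q=-1/\xi_W<0$.

\begin{proposition}\label{prop:test}
Suppose Assumption 1 holds. In (i) and (ii), let $t_n=\exp\{-(\log n)^{2/3}\}$.
\begin{description}
\item (i) In probability, $\sqrt n\,\hat T(t_n)\to0$ under $H_0$, while $\sqrt n\,\hat T(t_n)\to\infty$ and $S_n\to\infty$ under $H_1$.
\item (ii) Under Assumption 2 and $H_0$, $S_n\overset{d}{\to}\mathcal N(0,1)$.
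\item (iii) Let Assumption 2 hold, and let $\PP(U>x)=\lambda x^{-p}\{1+O(x^{-\rho})\}$ with $p>1$ and $\lambda,\rho>0$. Let $t_n\to0$ be such that $v_n=t_n^{-p}\{\PP(|Z|>1/t_n)/n\}^{1/2}$ satisfies $v_n\to0$ and $t_n^{\min\{\rho,1\}}=o(v_n)$. Then, with $\hat p=\hat p(t_n)$,
\[
\frac{n\,\hat T(2t_n)\log2}{\big[\sum_i\{g(2t_nZ_i)-2^{\hat p}g(t_nZ_i)\}^2\big]^{1/2}}\;(\hat p-p)\overset{d}{\to}\mathcal N(0,1).
\]
\end{description}
\end{proposition}

Under heavy-tailed noise, rejecting when $S_n$ exceeds the normal $1-\alpha$ quantile therefore has limiting rejection probability $\alpha$ under the null. Power tends to one however small $\xi_U>0$ is relative to $\xi_W$. If nothing beyond symmetry is assumed about $W$, rejecting when $\sqrt n\,\hat T(t_n)>1$ makes both error probabilities vanish. Part (iii) gives confidence intervals for $\xi_U$.

\subsection{Optimal rate and choice of frequency}\label{sec:rate}

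The frequency $t$ plays the role that the number of order statistics plays in EV theory. To choose it, fix $1<p_0<p_1$ and $B\ge2$. For $\rho>0$ and $q\ge0$, let $\mathcal P(\rho,q)$ be the set of models with $|\delta|\le B$ that satisfy Assumption 1 and the following.

\paragraph{Assumption 3}
\begin{description}
\item (i) For some $p\in[p_0,p_1]$ and $\lambda\in[1/B,B]$, $\ |\PP(U>x)-\lambda x^{-p}|\le Bx^{-p-\rho}$ for $x\ge1$.
\item (ii) $\PP(|W|>x)\le\frac1{10}(B/x)^q$ for $x\ge B$.
\end{description}

Part (i) is the second-order condition of Hall (1982). The bound $p_0>1$ keeps $\E U$ finite, as in Horrace and Wang (2020). Part (ii) is only an upper bound. The noise need not have a density or a regular tail, and with $q=0$ every symmetric distribution qualifies for large $B$. Define
\[
\varepsilon_n(p)=n^{-\rho/(2\rho+2p-\min\{p,q\})}.
\]

The bias of $\hat p(t)$ has order $t^{\min\{\rho,1\}}$, because the phase is nonlinear in the distribution and contains cross terms $t^{jp+k}$. To cover $\rho>1$ we filter these out as well. Fix an integer $L\ge(p_1+\rho+2)^2$, and let $J$ be the set of integer pairs $(j,k)\ne(1,0)$ with $1\le j\le L$ and $0\le k\le L$. For $a\in[p_0,p_1]$ put
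\[
Q_a(z)=\prod_{(j,k)\in J}(1-2^{-ja-k}z)=\sum_{m=0}^{|J|}b_m(a)z^m,\qquad
\hat T_a(t)=\sum_{m=0}^{|J|}b_m(a)\hat T(2^mt).
\]
Start from $a=\hat p(t)$ and apply $a\mapsto\log_2\{\hat T_a(2t)/\hat T_a(t)\}$ a total of $L$ times. Each value, including the first, is projected onto $[p_0,p_1]$, and is set to $p_0$ if undefined. Call the result $\tilde p(t)$.

We give two rules for $t$. The first uses $\rho$ and $q$. Compute the pilot $\check p=\tilde p(n^{-1/(4p_1)})$, let $\hat t$ be the largest integer power of $2$ not exceeding $\varepsilon_n(\check p)^{1/\rho}$, and set $\tilde p_n=\tilde p(\hat t)$.

The second needs only an upper bound on $\rho$, through $L$. It is the interval intersection form of Lepski's method (Lepski 1990; Goldenshluger and Nemirovski 1997). Let $\gamma_n=\log\log n$. For each integer power of two $t\in[1/n,1]$, let $I(t)$ be the set of points of $[p_0,p_1]$ within distance
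\[
\hat d(t)=\frac{\gamma_n}{n|\hat T(t)|}\Big\{\gamma_n+\sum_i\min(1,|tZ_i|)^{2L}\Big\}^{1/2}
\]
of $\tilde p(t)$. Intersect the sets $I(t)$ in increasing order of $t$, and let $\bar p_n$ be the midpoint of the last nonempty intersection.

\begin{theorem}\label{thm:rate}
Let $\rho>0$ and $q\ge0$, and let suprema range over $\mathcal P(\rho,q)$.
\begin{description}
\item (i) $\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\,\sup\PP\big(|\tilde p_n-p|>K\varepsilon_n(p)\big)=0$.
\item (ii) For some constant $K$, $\ \sup\PP\big(|\bar p_n-p|>K\varepsilon_n(p)\log\log n\big)\to0$.
\item (iii) For each $p_*\in[p_0,p_1)$ there is $c>0$ such that, for all large $n$, every estimator $p_n^\dagger$ satisfies
\[
\sup_{|p-p_*|\le\varepsilon_n(p_*)}\PP\big(|p_n^\dagger-p|\ge c\,\varepsilon_n(p_*)\big)\ge\frac14 .
\]
If $q>0$, this remains true when $\delta=0$ and $W$ has a known, suitably scaled, Student-t distribution with $q$ degrees of freedom.
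\end{description}
\end{theorem}

The same rates hold for $\xi_U=1/p$. When $q\ge p$, the rate is the noiseless rate $n^{-\rho/(2\rho+p)}$ of Hall and Welsh (1984). As the noise becomes heavier than the inefficiency, the exponent falls continuously, but never below $\rho/(2\rho+2p)$. For example, with $p=3$ and $\rho=1$, the rate is $n^{-1/5}$ without noise, $n^{-1/6}$ under Student-t(2) noise, and $n^{-1/8}$ under arbitrary symmetric noise. Even without noise, adaptation to $\rho$ costs a power of $\log\log n$ (Carpentier and Kim 2015). We do not claim that the power in (ii) is the best one.

\subsection{The case with covariates: SFA}\label{sec:cov}

Let $Y_i=\mathbf X_i^\intercal\beta_0+W_i-U_i$, and let $\hat Z_i=Y_i-\mathbf X_i^\intercal\hat\beta$ be the residuals. For a cost frontier, change the sign of the residuals.

\paragraph{Assumption 4}
\begin{description}
\item (i) The triples $(\mathbf X_i,U_i,W_i)$ are i.i.d., and $\mathbf X_i$ is independent of $(U_i,W_i)$.
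\item (ii) $\E\exp(c\|\mathbf X_i\|)<\infty$ for some $c>0$.
\item (iii) $\hat\beta$ is computed from a separate subsample, and $\hat\beta=O_p(1)$, uniformly over $\mathcal P(\rho,q)$ in the case of Theorem \ref{thm:rate}.
\end{description}

\begin{proposition}\label{prop:cov}
Under Assumption 4, Propositions \ref{prop:inv} and \ref{prop:test} and Theorem \ref{thm:rate}(i)--(ii) hold with $\hat Z_i$ in place of $Z_i$.
\end{proposition}

The estimator $\hat\beta$ need not be consistent. Phases add over independent summands, and the filter removes any summand that has an exponential moment. For the same reason, these conclusions survive if the noise is the sum of a symmetric variable and an independent, arbitrarily skewed variable with an exponential moment.

\section{Concluding remarks}

Heavy-tailed noise conceals the tail of inefficiency from the extreme order statistics, but the rest of the sample still reveals it. One-sidedness and symmetry are enough to identify that tail, to test whether it is thin, and to estimate its index at a polynomial rate. When the test of Horrace and Wang (2020) rejects thin-tailed noise, $S_n$ indicates whether a half-normal or exponential specification for $U$ should be abandoned too.

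Our results are asymptotic, and we report no simulations. The size statement in Proposition \ref{prop:test} is pointwise in the distribution. Theorem \ref{thm:id} also separates different thin tails, but we have not determined how fast these can be estimated.

\appendix
\section*{Appendix}
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsubsection*{Proof of Theorem \ref{thm:id}}

The two models play symmetric roles, so it suffices to show that
\begin{equation}\label{eq:goal}
\PP(U'>(1+\eta)x)\le(1+\eta)\PP(U>x)\quad\text{for all large }x.
\end{equation}
Take $U$ and $U'$ independent, and put $d=\delta-\delta'$ and $V=U'-U+d$. Write $\phi_Y$ for the characteristic function of $Y$. Multiplying one factorization of $\phi_Z$ by the conjugate of the other gives $|\phi_Z|^2=\phi_W\phi_{W'}\phi_V$. Since $\phi_W$ and $\phi_{W'}$ are real, $\phi_V$ is real on some interval $[-\tau,\tau]$ with $\tau>0$.

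\emph{Step 1: smoothing.} Let $h\ge\max\{|d|,4/\tau\}$ and $N=\lfloor\tau h/4\rfloor$. Let $K$ be an independent variable whose density at $y$ is proportional to $(\sin v/v)^{2N}$, where $v=\tau y/(2N)$. Then $\phi_K$ is real and vanishes outside $[-\tau,\tau]$, so $V+K$ is symmetric. The integral of $(\sin v/v)^{2N}$ is at most $4^{1-N}$ over $|v|>2$, and at least $2(0.7)^N$ over $|v|\le1$. Hence $\PP(|K|>h)\le2e^{-N}\le6e^{-\tau h/4}$.

If $U'>x+5h$, $U\le h$ and $|K|\le h$, then $V+K>x+2h$. If $V+K<-x-2h$ and $|K|\le h$, then $U>x$, because $U'\ge0$. By the symmetry of $V+K$,
\begin{equation}\label{eq:key}
\PP(U'>x+5h)\,\PP(U\le h)\,\PP(|K|\le h)\le\PP(U>x)+\PP(|K|>h).
\end{equation}
With $h=\eta x/5$ and $b=\tau\eta/20$, this yields
\begin{equation}\label{eq:key2}
\PP(U'>(1+\eta)x)\le(1+o(1))\{\PP(U>x)+6e^{-bx}\}.
\end{equation}
If $\PP(U>x)\ge e^{-bx/2}$ for all large $x$, then (\ref{eq:goal}) follows.

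\emph{Step 2: the remaining case.} Suppose instead that $\PP(U>x_j)<e^{-bx_j/2}$ along some sequence $x_j\to\infty$. Put $y_j=(1+\eta)x_j+|d|$. Since $|V|\le\max\{U,U'\}+|d|$, (\ref{eq:key2}) gives $\PP(|V|>y_j)\le Ce^{-cy_j}$. We show that $f=\im\phi_V$ vanishes identically, by an argument in the style of Beurling's gap theorem (Koosis 1988, Ch.\ VII).

The functions $f_j(z)=\E[\sin(zV)\mathbf 1\{|V|\le y_j\}]$ are entire. They satisfy $|f_j(z)|\le e^{y_j|\im z|}$, and $|f_j-f|\le Ce^{-cy_j}$ on the real line. Suppose that the largest interval $[0,\tau_*]$ on which $f$ vanishes is bounded. Let $D$ be the disc $|z-\tau_*|<\tau_*$ with the slit $[0,\tau_*]$ removed, and let $m(z)$ be the harmonic measure of the slit in $D$. The two-constants theorem (Ransford 1995, Section 4.3) states that a holomorphic function bounded by $M_2$ on $D$ and by $M_1$ on the slit is bounded by $M_1^{m(z)}M_2^{1-m(z)}$ at $z$. So, for $t\in(\tau_*,2\tau_*)$,
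\[
\log|f_j(t)|\le m(t)(\log C-cy_j)+(1-m(t))\tau_*y_j .
\]
The domain $D$ is simply connected and hence regular for the Dirichlet problem, so $m(t)\to1$ as $t\downarrow\tau_*$. For all $t$ slightly larger than $\tau_*$, the right side therefore tends to $-\infty$, and $f(t)=\lim_jf_j(t)=0$. This contradicts the choice of $\tau_*$.

Thus $V$ itself is symmetric, and (\ref{eq:key}) holds with $K=0$. Taking $h=\eta x/5$ gives (\ref{eq:goal}). $\blacksquare$

\subsubsection*{Notation and preliminary lemmas}

To prepare for Proposition \ref{prop:cov}, we prove Propositions \ref{prop:inv} and \ref{prop:test} and Theorem \ref{thm:rate}(i)--(ii) for $Z=A+W-U$. Here $A$ is independent of $(U,W)$ and satisfies $\E e^{|A|/B}\le3$ for a fixed $B$, and its law may vary with $n$. The constant $A=\delta$ is a special case. Put $R=-Z$, so that $\phi=\phi_R$.

Choose $t_0>0$ such that
\[
\E\min(2,t_0U)+\E\min(2,t_0|W|)+\E\min(2,t_0|A|)\le1/4 .
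\]
Under Assumption 3, one $t_0$ serves for the whole class. Call a law $\mu$ \emph{regular} if $\int\min(2,t_0|y|)\,d\mu\le1/2$. Then $|\phi_\mu-1|\le1/2$ on $[0,t_0]$. By Hoeffding's inequality, the empirical law of $R_1,\dots,R_n$ is regular with probability at least $1-e^{-n/32}$.

For a law $\mu$, define
\[
T^\mu(t)=\sum_lc_l\Arg\phi_\mu(2^lt),\qquad \omega_k^\mu=\omega_k^\mu(t)=\int\min(1,|ty|)^k\,d\mu(y).
\]
We write $e(t)$ for any function of the form $C\exp\{-c\log_+^2(1/t)\}$. It is $O(t^N)$ for every $N$. For each fixed $N$,
\begin{equation}\label{eq:omit}
\sum_{l:\,2^lt>t_0}|c_l|2^{lN}\le e(t).
\end{equation}
If $P$ is a real polynomial, then $\im P(\ii s)$ is an odd polynomial in $s$. So (\ref{eq:G}) gives
\begin{equation}\label{eq:kill}
\sum_lc_l\im P(\ii2^l)=0 .
\end{equation}

For an integer $M\ge2$ and $s\ge1$, let
\[
h_s(y)=e^{\ii sy}-1-\mathbf 1\{|y|\le1\}\sum_{k=1}^{M-1}\frac{(\ii sy)^k}{k!},\qquad\text{so that}\quad|h_s(y)|\le2s^M\min(1,|y|)^M .
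\]
By (\ref{eq:kill}), $g=\sum_lc_l\im h_{2^l}$, and hence $|g(y)|\le C\min(1,|y|)^M$. For $0<p<M$, put $H_p(s)=\int_0^\infty h_s(y)py^{-p-1}dy$. This is continuous in $p$ and is $O(s^M)$. For noninteger $p$,
\begin{equation}\label{eq:H}
H_p(s)=-\Gamma(1-p)(-\ii s)^p-\sum_{k=1}^{M-1}\frac{p\,(\ii s)^k}{k!\,(k-p)} .
\end{equation}
For $p<1$ this is the usual formula for the exponent of a one-sided stable law, and it extends by analytic continuation in $p$. Combining (\ref{eq:kill}), (\ref{eq:H}) and the identity $\Gamma(1-p)\sin(\pi p/2)=\pi/\{2\Gamma(p)\cos(\pi p/2)\}$ gives
\begin{equation}\label{eq:kappa}
\int_0^\infty g(y)py^{-p-1}dy=\sum_lc_l\im H_p(2^l)=\kappa(p).
\end{equation}
By continuity, (\ref{eq:kappa}) holds for integer $p$ as well.

\begin{lemma}\label{lem:thin}
If $\int e^{|y|/B}d\mu\le3$, then $|T^\mu(t)|\le e(t)$, with constants depending only on $B$. Consequently $|T(t)-T^U(t)|\le e(t)$, where $T^U$ is computed from the law of $U$.
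\end{lemma}

\noindent\emph{Proof.} Let $b=1/(4B)$. For complex $|z|\le b$, Jensen's inequality gives $|\phi_\mu(z)-1|\le3^{1/4}-1<1/2$. So $\log\phi_\mu$ is analytic and bounded by $1$ on this disc. Its Taylor polynomial of degree $m-1$ has the form $P(\ii z)$, where $P$ is real and its $k$th coefficient is at most $b^{-k}$ in absolute value. Treating $u\le b/2$ and $u>b/2$ separately,
\[
|\Arg\phi_\mu(u)-\im P(\ii u)|\le6(2u/b)^m\qquad\text{for all }u>0.
\]
By (\ref{eq:kill}), $|T^\mu(t)|\le6(2t/b)^m\sum_l|c_l|2^{lm}\le C(2t/b)^m2^{m^2/4}$. For $t\le b/4$, take $m=\lfloor2\log_2(b/(2t))\rfloor$. For larger $t$, use that $T^\mu$ is bounded.

On $[0,t_0]$ we have $\phi_W>0$, so $\Arg\phi=\Arg\phi_U+\Arg\phi_{-A}$ there. The second claim follows from the first and (\ref{eq:omit}). $\blacksquare$

\begin{lemma}\label{lem:lin}
Let $\mu$ and $\nu$ be regular. Put $\bar\omega_k=\omega_k^\mu+\omega_k^\nu$ and
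\[
\Delta_k=\int(ty)^k\mathbf 1\{|ty|\le1\}\,d(\nu-\mu),\qquad
\Delta_*=\sum_l|c_l|2^l\Big|\int h_{2^l}(ty)\,d(\nu-\mu)\Big| .
\]
Then $|\int g(ty)\,d(\nu-\mu)|\le\Delta_*$ and, with constants depending only on $M$ and $t_0$,
\[
\Big|T^\nu(t)-T^\mu(t)-\int g(ty)\,d(\nu-\mu)\Big|\le C\sum_{k=1}^{M-1}|\Delta_k|\,\bar\omega_{M-k}+C\bar\omega_1\Delta_*+e(t).
\]
\end{lemma}

\noindent\emph{Proof.} The first claim follows from $g=\sum_lc_l\im h_{2^l}$. For the second, we begin by showing that for each regular law $\pi$ and each $1\le k\le M$, there is a real polynomial $P$ of degree less than $k$, with coefficients bounded by $C$, such that
\begin{equation}\label{eq:recip}
|1/\phi_\pi(st)-P(\ii s)|\le Cs^k\omega_k^\pi\qquad\text{for }1\le s\le t_0/t .
\end{equation}
Let $Y\sim\pi$, and let $\chi$ be the characteristic function of $tY\mathbf 1\{|tY|\le1\}$. On $[0,t_0/t]$ we have $|\chi-1|\le1/2$ and $|\chi(s)-\phi_\pi(st)|\le2\PP(|tY|>1)\le2\omega_k^\pi$. For $j\le k$ we have $|\chi^{(j)}|\le\omega_j^\pi\le(\omega_k^\pi)^{j/k}$. The chain rule then gives $|(1/\chi)^{(k)}|\le C\omega_k^\pi$. Taylor's theorem proves (\ref{eq:recip}), and $P$ is real because $\chi(-s)=\overline{\chi(s)}$.

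Now let $\pi_v=(1-v)\mu+v\nu$ for $v\in[0,1]$. These laws are regular. For $s=2^l\le t_0/t$, with all characteristic functions evaluated at $st$,
\begin{gather*}
\log\phi_\nu-\log\phi_\mu-(\phi_\nu-\phi_\mu)=(\phi_\nu-\phi_\mu)\int_0^1\Big(\frac1{\phi_{\pi_v}}-1\Big)dv,\\
\phi_\nu-\phi_\mu=\sum_{k=1}^{M-1}\frac{(\ii s)^k}{k!}\Delta_k+\int h_s(ty)\,d(\nu-\mu).
\end{gather*}
Insert the second line into the right side of the first. In the term containing $\Delta_k$, use (\ref{eq:recip}) with $M-k$ in place of $k$. In the last term, use $|1/\phi_{\pi_v}-1|\le4s\bar\omega_1$. The right side becomes a real polynomial in $\ii s$ with bounded coefficients and degree less than $M$, plus a remainder bounded by
\[
Cs^M\sum_k|\Delta_k|\bar\omega_{M-k}+4s\bar\omega_1\Big|\int h_s(ty)\,d(\nu-\mu)\Big| .
\]
Take imaginary parts, multiply by $c_l$, and sum. By (\ref{eq:omit}), extending the sums to all $l$ costs $e(t)$. By (\ref{eq:kill}), the polynomial then disappears. $\blacksquare$

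\medskip
From now on, $\omega_k$ refers to the law of $R$ and $\hat\omega_k$ to its empirical law.

\begin{lemma}\label{lem:dev}
For $t>0$ and $1\le\gamma\le n/32$, with probability at least $1-Ce^{-\gamma}$,
\[
|\hat T(t)-T(t)|\le C\Big\{\Big(\frac{\gamma\omega_{2M}}n\Big)^{1/2}+\frac\gamma n\Big\}+e(t)
\qquad\text{and}\qquad
|\hat\omega_{2M}-\omega_{2M}|\le\frac{\omega_{2M}}2+\frac{C\gamma}n .
\]
\end{lemma}

\noindent\emph{Proof.} Apply Lemma \ref{lem:lin} to the law of $R$ and its empirical law. Suppose $|f(y)|\le\min(1,|ty|)^k$. By Bernstein's inequality, the sample and population means of $f(R)$ differ by at most $C\{(\gamma\omega_{2k}/n)^{1/2}+\gamma/n\}$, except with probability $4e^{-\gamma}$. This bounds $\Delta_k$. Since $\omega_{2k}\le\omega_k$, it also gives $|\hat\omega_k-\omega_k|\le\omega_k/2+C\gamma/n$ for $k\le2M$. Applying it to $h_{2^l}(t\,\cdot)/2^{lM+1}$ with $\gamma+l$ in place of $\gamma$, and summing over $l$, bounds $\Delta_*$ by $C\{(\gamma\omega_{2M}/n)^{1/2}+\gamma/n\}$. The products $|\Delta_k|\bar\omega_{M-k}$ obey the same bound, because Lyapunov's inequality gives $\omega_{2k}^{1/2}\omega_{M-k}\le\omega_{2M}^{1/2}$. $\blacksquare$

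\medskip
We use two standard consequences of the theorems of Karamata and Potter (Bingham et al.\ 1987, Sections 1.5--1.6). Let $Y\ge0$ have a regularly varying tail with index $-r<0$. Let $f$ be continuous with $|f(y)|\le C\min(1,y)^M$, where $M>r$. Then, as $t\downarrow0$,
\begin{equation}\label{eq:rv}
\frac{\E f(tY)}{\PP(Y>1/t)}\to\int_0^\infty f(y)ry^{-r-1}dy,\qquad
\E\min(1,tY)^k=t^{\min\{k,r\}+o(1)} .
\end{equation}

\subsubsection*{Proof of Proposition \ref{prop:inv}}

Fix $M>p$. Apply Lemma \ref{lem:lin} with $\mu$ the point mass at zero and $\nu$ the law of $U$. Then $|\Delta_k|\le\omega_k^\nu$ and $\Delta_*\le C\omega_M^\nu$. Together with Lemma \ref{lem:thin}, this gives
\[
|T(t)-\E g(tU)|\le C\sum_{k=1}^{M-1}\omega_k^\nu\omega_{M-k}^\nu+C\omega_1^\nu\omega_M^\nu+e(t).
\]
We have $\min\{k,p\}+\min\{M-k,p\}>p$ for $1\le k<M$. By (\ref{eq:rv}), the right side is therefore $O(t^{p+c})=o(\PP(U>1/t))$. Now (\ref{eq:inv}) follows from (\ref{eq:rv}) and (\ref{eq:kappa}).

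For any $t_n\to0$ we have $\omega_{2M}(t_n)\to0$, so Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:op}
\hat T(t_n)-T(t_n)=o_p(n^{-1/2})+O(e(t_n)).
\end{equation}
This step uses only Assumption 1. Under the stated condition on $t_n$, it implies $\hat T/T\to1$ in probability at $t_n$ and at $2t_n$. The remaining claims follow from $T(2t)/T(t)\to2^p$ and the continuity of $\kappa$. $\blacksquare$

\subsubsection*{A lemma on the bias}

Let $\rho'=\min\{\rho,1\}$ and $T_a(t)=\sum_mb_m(a)T(2^mt)$.

\begin{lemma}\label{lem:bias}
Uniformly over the models satisfying Assumptions 1 and 3, over $a\in[p_0,p_1]$, and over $t$ in a bounded set,
\begin{align}
T(t)&=\lambda\kappa(p)t^p+O(t^{p+\rho'}),\label{eq:b1}\\
T_a(t)&=\lambda\kappa(p)Q_a(2^p)t^p+O\big(t^{p+\rho}+|a-p|\,t^{p+\rho'}\big).\label{eq:b2}
\end{align}
\end{lemma}

\noindent\emph{Proof.} Take $M=\lceil p_1+\rho\rceil+1$, so that $M^2\le L$. Assumption 3(i) implies
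\[
|\PP(tU>y)-\lambda t^py^{-p}|\le Ct^{p+\rho}y^{-p-\rho}\qquad\text{for all }y>0.
\]
On $(0,\infty)$, $h_s$ has one jump, of size $O(s^M)$, at $y=1$. Elsewhere $|h_s'(y)|\le Cs^M\min(1,y)^{M-1}$. Since $p_0\le p+\rho\le M-1$, integration by parts gives $\E h_s(tU)=\lambda t^pH_p(s)+O(s^Mt^{p+\rho})$. Hence
\[
\phi_U(st)-1=\psi(s)+O(s^Mt^{p+\rho}),\qquad\psi(s)=P(\ii s)+\Lambda H_p(s),\qquad\Lambda=\lambda t^p,
\]
where $P(z)=\sum_{k=1}^{M-1}z^k\,\E[(tU)^k\mathbf 1\{tU\le1\}]/k!$. The coefficients of $P$ are at most $t\,\E U\le Ct$.

Put $\Psi=\sum_{j=1}^M(-1)^{j-1}\psi^j/j$. Since $|\phi_U(st)-1|\le Cst$, expanding the logarithm gives $\log\phi_U(st)=\Psi(s)+O(s^{M^2}t^{p+\rho})$ for $1\le s\le t_0/t$. By Lemma \ref{lem:thin} and (\ref{eq:omit}), for $0\le m\le|J|$,
\begin{equation}\label{eq:Psi}
T(2^mt)=\sum_lc_l\im\Psi(2^{l+m})+O(t^{p+\rho}).
\end{equation}
The terms of $\Psi$ that do not contain $\Lambda$ form a real polynomial in $\ii s$. Apart from $\Lambda H_p(s)$, all other terms are $O(s^{M^2}t^{p+1})$. So (\ref{eq:kill}), (\ref{eq:kappa}) and (\ref{eq:Psi}) prove (\ref{eq:b1}).

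Next we claim that
\begin{equation}\label{eq:exact}
\sum_mb_m(p)\sum_lc_l\im\Psi(2^{l+m})=\Lambda\kappa(p)Q_p(2^p).
\end{equation}
Hold $P$ and $\Lambda$ fixed. Both sides are continuous in $p$, so we may take $p$ noninteger. By (\ref{eq:H}), $\psi(s)$ is $-\Lambda\Gamma(1-p)(-\ii s)^p$ plus a real polynomial in $\ii s$ with no constant term. Multiplying out expresses $\Psi$ as a combination of powers $s^{jp+k}$ with $0\le j\le M$ and $0\le k\le M^2$. The terms with $j=0$ drop out by (\ref{eq:kill}). The double sum in (\ref{eq:exact}) maps $s^{jp+k}$ to $G(2^{jp+k})Q_p(2^{jp+k})$, which is zero for $(j,k)\in J$. Only the term $-\Lambda\Gamma(1-p)(-\ii s)^p$ remains, and it gives the right side of (\ref{eq:exact}).

Let $E(t)=T(t)-\lambda\kappa(p)t^p$. By (\ref{eq:Psi}) and (\ref{eq:exact}), $\sum_mb_m(p)E(2^mt)=O(t^{p+\rho})$. Each $b_m$ is Lipschitz, so (\ref{eq:b1}) gives $\sum_m\{b_m(a)-b_m(p)\}E(2^mt)=O(|a-p|t^{p+\rho'})$. Adding these two bounds proves (\ref{eq:b2}). $\blacksquare$

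\subsubsection*{Proof of Proposition \ref{prop:test}}

\emph{Part (i).} Here $t_n=n^{-o(1)}$, and $e(t_n)=O(n^{-N})$ for every $N$. Under $H_0$, Lemma \ref{lem:thin} applies to the law of $U$ for a large enough $B$, so $|T(t_n)|\le e(t_n)$. Under $H_1$, (\ref{eq:inv}) gives $T(t_n)=n^{-o(1)}$. The claims follow from (\ref{eq:op}) and the boundedness of $g$.

\emph{A common expansion.} In parts (ii) and (iii), the tail of a sum of independent variables with regularly varying or negligible tails is equivalent to the sum of the tails. Thus $\PP(|R|>x)\sim\PP(|W|>x)+\PP(U>x)$, uniformly in the law of $A$. This is regularly varying with index $-r$, where $r=q$ in (ii) and $r=\min\{p,q\}$ in (iii).

Let $\pi_n=\PP(|R|>1/t_n)$ and $M>r$. In Lemma \ref{lem:lin}, the inequalities of Chebyshev and Markov give
\[
\Delta_k=O_p\{(\omega_{2k}/n)^{1/2}\},\qquad\Delta_*=O_p\{(\omega_{2M}/n)^{1/2}\},\qquad\bar\omega_k=O_p(\omega_k).
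\]
Since $\min\{k,r/2\}+\min\{M-k,r\}>r/2$ for $1\le k<M$, (\ref{eq:rv}) yields, for $t\in\{t_n,2t_n\}$,
\begin{equation}\label{eq:linear}
\hat T(t)-T(t)=\frac1n\sum_i\{g(tR_i)-\E g(tR)\}+o_p\{(\pi_n/n)^{1/2}\}+O(e(t_n)).
\end{equation}

Let $f$ be either $g$ or $g(2\,\cdot)-2^pg$. In both cases $f$ is bounded and odd, and it is not identically zero because its Fourier coefficient on $\sin y$ is nonzero. By (\ref{eq:rv}), $\E f(t_nR)^2/\pi_n$ has a positive limit, and $\E f(t_nR)=O(\pi_n)$. If $n\pi_n\to\infty$, Lindeberg's theorem for the numerator and Chebyshev's inequality for the denominator give
\begin{equation}\label{eq:clt}
\frac{\sum_i\{f(t_nR_i)-\E f(t_nR)\}}{\{\sum_if(t_nZ_i)^2\}^{1/2}}\overset{d}{\to}\mathcal N(0,1).
\end{equation}

\emph{Part (ii).} We have $\pi_n=n^{-o(1)}$, and $T(t_n)$ and $e(t_n)$ are $O(n^{-1})$. Apply (\ref{eq:linear}) and (\ref{eq:clt}) with $f=g$.

\emph{Part (iii).} The model satisfies Assumption 3 for some $p_0,p_1,B$, with exponent zero in part (ii), so (\ref{eq:b1}) applies. Since $\pi_n\ge ct_n^p$, we have $v_n^2\ge c/(n\pi_n)$, and hence $n\pi_n\to\infty$. Both $T(2t_n)-2^pT(t_n)$ and $e(t_n)$ are $O(t_n^{p+\rho'})=o\{(\pi_n/n)^{1/2}\}$. Since $v_n\to0$, (\ref{eq:linear}) shows that $\hat T/T\to1$ at $t_n$ and $2t_n$, and that $\hat p\to p$, in probability. Therefore
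\[
(\hat p-p)\,\hat T(2t_n)\log2=(1+o_p(1))\{\hat T(2t_n)-2^p\hat T(t_n)\}.
\]
Apply (\ref{eq:linear}) and (\ref{eq:clt}) with $f=g(2\,\cdot)-2^pg$. Replacing $2^p$ by $2^{\hat p}$ changes the denominator by $o_p\{(n\pi_n)^{1/2}\}$, which is negligible. $\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:rate}}

Let $r=\min\{p,q\}$. All bounds below are uniform over the class.

\emph{A deterministic bound.} Put $\zeta(t)=t^{-p}\max_{0\le m\le|J|+1}|\hat T(2^mt)-T(2^mt)|$. We claim that
\begin{equation}\label{eq:det}
|\tilde p(t)-p|\le C\{t^\rho+\zeta(t)\}\qquad\text{for }0<t\le1.
\end{equation}
Since $\tilde p(t)\in[p_0,p_1]$, we may assume that $t$ and $\zeta(t)$ are below a small constant. By (\ref{eq:b1}), the starting value is within $C\{t^{\rho'}+\zeta(t)\}\le1/2$ of $p$. If $|a-p|\le1/2$, then $ja+k\ge a+1\ge p+1/2$ on $J$, so $Q_a(2^p)\ge c$. By (\ref{eq:b2}) at $t$ and $2t$, the next iterate is then within $C\{t^\rho+\zeta(t)+t^{\rho'}|a-p|\}\le1/2$ of $p$. After $L$ steps we obtain (\ref{eq:det}), because $L\rho'\ge\rho$.

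Assumption 3 gives $\PP(|R|>x)\le Cx^{-r}$ for $x\ge1$, so $\omega_{2L}(t)\le Ct^r$. Also $\omega_{2L}(t)\le\omega_{2L}(2t)\le4^L\omega_{2L}(t)$. We use Lemma \ref{lem:dev} with $M=L$.

\emph{Part (i).} For nonrandom $t\le1$, Lemma \ref{lem:dev} and (\ref{eq:det}) give
\[
\tilde p(t)-p=O_p\big(t^\rho+t^{r/2-p}n^{-1/2}+t^{-p}n^{-1}\big).
\]
In particular, $\check p-p=O_p(n^{-c})$. With probability tending to one, $\hat t$ is therefore one of at most five nonrandom powers of two within a factor $4$ of $n^{-1/(2\rho+2p-r)}$. At each of them the last display is $O_p(\varepsilon_n(p))$, because $r\le p$.

\emph{Part (ii).} Let $\sigma(t)=\{\gamma_n(\omega_{2L}(t)+\gamma_n/n)/n\}^{1/2}$ and $s(t)=t^{-p}\sigma(t)$. Apply Lemma \ref{lem:dev} with $\gamma=2\gamma_n$ at the $O(\log n)$ powers of two that are involved. Outside an event of probability $O(1/\log n)$, every grid point $t$ satisfies
\begin{gather*}
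|\tilde p(t)-p|\le C\min\{1,t^\rho+s(t)\},\qquad
|t^{-p}\hat T(t)-\lambda\kappa(p)|\le C\{t^{\rho'}+s(t)\},\\
c\gamma_n^{1/2}\sigma(t)\le\hat d(t)\,|\hat T(t)|\le C\gamma_n^{1/2}\sigma(t).
\end{gather*}
(If $\hat T(t)=0$, read $\hat d(t)=\infty$.) It follows that $\hat d(t)\ge c\gamma_n^{1/2}\min\{1,s(t)\}$. For large $n$, we thus have $p\in I(t)$ whenever $t^\rho\le s(t)$.

For large $n$, the inequality $t^\rho\le s(t)$ holds at the smallest grid point, because $s(t)\ge t^{-p}\gamma_n/n$, and it fails at $t=1$. Moving upward, let $t_*$ be the last grid point before it first fails. All sets $I(t)$ with $t\le t_*$ contain $p$. Hence $\bar p_n\in I(t_*)$ and $|\bar p_n-p|\le2\hat d(t_*)$.

By the choice of $t_*$, we have $s(t_*)\le2^ps(2t_*)\le Ct_*^\rho$ and
\[
t_*^{\rho}\le s(t_*)\le Ct_*^{-p}\{(\gamma_nt_*^r/n)^{1/2}+\gamma_n/n\}.
\]
Since $p+\rho\le2\rho+2p-r$, the last inequality forces $t_*\le C(\gamma_n/n)^{1/(2\rho+2p-r)}$. So $t_*$ and $s(t_*)$ tend to zero, and $|\hat T(t_*)|\ge ct_*^p$. Finally,
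\[
\hat d(t_*)\le C\gamma_n^{1/2}s(t_*)\le C\gamma_n^{1/2}t_*^\rho\le C\gamma_n\varepsilon_n(p).
\]

\emph{Part (iii).} We use a two-point construction of the kind in Hall and Welsh (1984), and track the loss of information caused by the noise. Write $p=p_*$, $x=n^{1/(2\rho+2p-r)}$ and $\epsilon=c_*x^{-\rho}=c_*\varepsilon_n(p)$, where $c_*\le\min\{1,\rho\}$ is small. Set $\delta=0$. For $u\ge1$, let
\[
\PP(U_0>u)=u^{-p},\qquad\PP(U_1>u)=u^{-p}\min\{1,(x/u)^\epsilon\}.
\]
For large $n$, $U_1$ satisfies Assumption 3(i) with index $p+\epsilon$ and $\lambda=x^\epsilon\to1$. Indeed, the error is zero for $u\ge x$. For $1\le u\le x$, its ratio to $\lambda u^{-p-\epsilon}$ is
\[
1-(u/x)^\epsilon\le\epsilon\log(x/u)\le\epsilon(x/u)^\rho/\rho\le u^{-\rho}.
\]
The densities satisfy
\begin{equation}\label{eq:dens}
|f_1(u)-f_0(u)|\le\epsilon\{1+\log(u/x)\}f_0(u)\mathbf 1\{u>x\}.
\end{equation}
Let $\chi^2$ be the chi-square divergence of the law of $U_1-W$ from that of $U_0-W$. We show that $\chi^2\le C\epsilon^2x^{r-2p}$. For $q>0$, let $W$ be Student-t with $q$ degrees of freedom, scaled to satisfy Assumption 3(ii).

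If $q\ge p$, use that adding noise cannot increase the divergence. By (\ref{eq:dens}), $\chi^2\le\int(f_1-f_0)^2/f_0\le C\epsilon^2x^{-p}$.

If $0<q<p$, let $b=3q/4$ and $k(y)=x^{-1}(1+|y|/x)^{-b-1}$. Since $b<p$, (\ref{eq:dens}) gives $|f_1-f_0|\le C\epsilon x^{-p}k$. Moreover $k*f_W\le Ck$. For $|y|\le x$ this holds because $k\le1/x$. For $|y|>x$, we have $k*f_W(y)\le k(y/2)+Cf_W(y/2)\le Ck(y)$, because $b<q$. The density of $U_0-W$ is at least $c(1+|y|)^{-q-1}$. As $2b>q$,
\[
\chi^2\le C\epsilon^2x^{-2p}\int k(y)^2(1+|y|)^{q+1}dy\le C\epsilon^2x^{q-2p}.
\]

If $q=0$, let $k$ be the Cauchy density with scale $x$. Let $W$ be zero with probability $9/10$, and have density $k$ otherwise. Since $p>1$, again $|f_1-f_0|\le C\epsilon x^{-p}k$. Also $k*k\le2k$, and the density of $U_0-W$ is at least $ck$. Hence $\chi^2\le C\epsilon^2x^{-2p}$.

In every case $n\chi^2\le Cc_*^2$. The total variation distance between the laws of the two samples is at most $\frac12(e^{n\chi^2}-1)^{1/2}$, which is below $1/2$ for small $c_*$. So every estimator has error at least $\epsilon/2$, with probability at least $1/4$, under one of the two models. $\blacksquare$

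\subsubsection*{Proof of Proposition \ref{prop:cov}}

Conditionally on $\hat\beta$, the residuals are i.i.d.\ copies of $A+W-U$, where $A=\mathbf X^\intercal(\beta_0-\hat\beta)$ is independent of $(U,W)$. On the event $\|\hat\beta-\beta_0\|\le K$, Assumption 4(ii) gives $\E[e^{|A|/B}\mid\hat\beta]\le3$ once $B$ is enlarged, depending on $K$. Enlarging $B$ preserves Assumption 3 and does not change the statistics. The preceding proofs hold along every sequence of such laws of $A$, and hence uniformly over them. Letting $K\to\infty$ completes the proof. $\blacksquare$

\section{Computational details}

Computing $\hat T(t)$ requires the empirical characteristic function at $t,2t,4t,\dots$. Stopping at $l=m$ changes the result by at most $8\cdot2^{-(m+1)^2}$, which is below $10^{-13}$ for $m=6$. The same bound holds for $g$. Thus $S_n$, $\hat p$ and its standard error need no optimization, numerical integration or simulated critical values. The correction in Section \ref{sec:rate} is built to attain the optimal rate for every $\rho$, and its constants are large. For $\rho\le1$ it is unnecessary: by (\ref{eq:b1}), the projection of $\hat p(t)$ onto $[p_0,p_1]$ already satisfies (\ref{eq:det}).

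\section*{References}
\small
\begin{description}
\item Aigner, D., Lovell, C.A.K., and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{Journal of Econometrics} 6, 21--37.
\item Ben-Moshe, D., and Genesove, D. (2026). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.
\item Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Carpentier, A., and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica} 25, 1133--1144.
\item Delaigle, A., and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society B} 78, 231--252.
\item Florens, J.-P., Simar, L., and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{Journal of the American Statistical Association} 115(529).
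\item Goldenshluger, A., and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics} 6, 135--170.
\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. \emph{Journal of the Royal Statistical Society B} 44, 37--42.
\item Hall, P., and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\item Horrace, W.C., and Wang, Y. (2020). Nonparametric tests of tail behavior in stochastic frontier models. arXiv:2006.07780.
\item Jia, M., Taufer, E., and Dickson, M.M. (2018). Semi-parametric regression estimation of the tail index. \emph{Electronic Journal of Statistics} 12, 224--248.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
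\item Morozov, V. (2023). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.
\item Pitman, E.J.G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. \emph{Journal of the Australian Mathematical Society} 8, 423--443.
\item Qi, J. (2026). Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Seeley, R.T. (1964). Extension of $C^\infty$ functions defined in a half space. \emph{Proceedings of the American Mathematical Society} 15, 625--626.
\item Welsh, A.H. (1986). On the use of the empirical distribution and characteristic function to estimate parameters of regular variation. \emph{Australian Journal of Statistics} 28, 173--181.
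\item Wheat, P., Stead, A.D., and Greene, W.H. (2019). Robust stochastic frontier analysis: a Student's t-half normal model with application to highway maintenance costs in England. \emph{Journal of Productivity Analysis} 51, 21--38.
\item Yue, W., Martinez Hernandez, I., Tawn, J.A., Towe, R., and Varty, Z. (2026). Extreme value inference with measurement error: application to earthquake magnitudes. arXiv:2611.27897.
\end{description}

\end{document}
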